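# No Universally Defined Naive-Based Argumentation Semantics Confines Undecided Arguments to Unresolved Odd Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extension leaves an argument undecided if it neither contains nor attacks it. The SCOOC principle of Cramer and van der Torre tolerates this whenever the argument or one of its attackers lies on an odd cycle, even if the extension itself has resolved that cycle. We ask whether the exemption can be restricted to unresolved odd cycles. Here a cycle is resolved for an undecided argument if it is attacked by a set of accepted arguments whose only unanswered attackers are *other* undecided arguments. For naive-based semantics that provide an extension on every finite framework, the answer is no. We construct a framework with 36 arguments that shows this even if the resolving set may have only one unanswered attacker. The threshold is exact: if it may have none, a directional refinement of SCF2 meets the requirement. Deciding whether a given framework has a naive extension that meets the requirement is NP-complete as soon as one unanswered attacker is allowed.

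## 1 Introduction

In Dung's abstract argumentation [8], a debate is represented by a directed graph of arguments and attacks, and a semantics selects sets of jointly acceptable arguments, called extensions. Ideally an extension contains or attacks every argument. Odd cycles can make this impossible, so a semantics that always provides an extension must sometimes leave an argument *undecided*.

Cramer and van der Torre [5,6] regard such a judgment as paradoxical, because the argument is not accepted although none of its attackers is. Their principle *Strong Completeness Outside Odd Cycles* (SCOOC) permits it only if the argument or one of its attackers lies on an odd cycle. Guided by cognitive studies, they work with *naive-based* semantics, whose extensions are maximal conflict-free sets. Their SCF2 semantics combines SCOOC with Directionality and *Irrelevance of Necessarily Rejected Arguments* (INRA).

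When motivating SCOOC, they observe that an odd cycle causes no paradox if it is resolved by arguments that attack it. SCOOC does not make this distinction, and SCF2 can leave an argument undecided on account of cycles that the extension has already broken. This leads to our research question: Can a naive-based semantics confine paradoxical judgments to *unresolved* odd cycles?

To make the question precise, we have to say which accepted arguments may resolve a cycle. In the three-cycle $a\to b\to c\to a$, the extension $\{b\}$ attacks $c$. But $b$ can be accepted only because $a$ is left out, so $b$ gives no reason to accept $a$. We therefore count only accepted arguments that do not rely on leaving out the argument under consideration. They may rely on leaving out up to $k$ other undecided arguments.

This yields the principle *Strong Completeness Outside Unresolved Odd Cycles* (SCOUC$_k$). It implies a second principle that does not mention cycles, *Non-Circular Reinstatement* (NCR$_k$), which says that an argument defended by such arguments is accepted.

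We show that no naive-based semantics that always provides an extension satisfies NCR$_1$, let alone SCOUC$_1$. The reason is that an argumentation framework can express that one of its own cycles is being judged paradoxically, and can make the resolution of another cycle depend on this. We also show that the corresponding existence problems are NP-complete for every $k\geq 1$.

Finally, we show that level $0$ is attainable, although the standard naive-based semantics miss it. One new semantics refines SCF2 and satisfies Directionality and SCOUC$_0$, but not INRA. A second one satisfies INRA and NCR$_0$. We do not settle whether NCR$_0$ is compatible with all three principles of SCF2 at once.

## 2 Preliminaries

In this section we recall the required notions, following [5] in notation.

**Definition 1.** An *argumentation framework* (AF) is a finite directed graph $F=\langle \mathit{Ar},\mathit{att}\rangle$. We write $a\to b$ if $a$ attacks $b$, and $a\leftrightarrow b$ if both attack each other. Two arguments are *in conflict* if at least one attacks the other. For $S\subseteq \mathit{Ar}$, $S^+$ is the set of arguments attacked by $S$, $S^-$ is the set of attackers of $S$, and $F|_S$ is the restriction of $F$ to $S$. We write $F_{-a}$ for $F|_{\mathit{Ar}\setminus\{a\}}$.

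Cycles are directed and repeat no argument, and a self-attack is an odd cycle. A set *attacks a cycle* if it attacks some argument on it.

**Definition 2.** A set $S$ is *conflict-free* if $S\cap S^+=\emptyset$, and it *defends* $a$ if $\{a\}^-\subseteq S^+$. For conflict-free $S$, the set of *undecided* arguments is $U(S)=\mathit{Ar}\setminus(S\cup S^+)$. A conflict-free set $S$ is

- *admissible* if $S^-\subseteq S^+$,
- a *stable extension* if $U(S)=\emptyset$,
- a *naive extension* if it is a maximal conflict-free set.

A semantics $\sigma$ assigns a set $\sigma(F)$ of extensions to each AF. It is *naive-based* if all its extensions are naive, and *universally defined* if $\sigma(F)\neq\emptyset$ for every $F$.

We use two classical results. By Richardson's theorem [13], every AF without odd cycles has a stable extension. By Dung's fundamental lemma [8], if an admissible set $S$ defends $a$, then $S\cup\{a\}$ is admissible.

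**Definition 3** ([2,5]). Let $D_F(S)$ be the set of arguments that $S$ attacks from outside their strongly connected component (SCC). If $F$ has at most one SCC, then $\mathrm{scc}(\sigma)(F)=\sigma(F)$. Otherwise, $S\in\mathrm{scc}(\sigma)(F)$ iff $S\cap C\in\mathrm{scc}(\sigma)(F|_{C\setminus D_F(S)})$ for every SCC $C$. The semantics $\mathrm{nsa}(\sigma)$ deletes all self-attacking arguments and then applies $\sigma$.

**Definition 4** ([1,5]). A conflict-free set $E$ is *strongly complete outside odd cycles* if for every $u\in U(E)$, some member of $\{u\}\cup\{u\}^-$ lies on an odd cycle. A semantics $\sigma$ satisfies

- *SCOOC* if all its extensions have this property,
- *Directionality* if $\sigma(F|_W)=\{E\cap W\mid E\in\sigma(F)\}$ whenever $W^-\subseteq W$,
- *INRA* if $\sigma(F)=\sigma(F_{-a})$ whenever every member of $\sigma(F)$ attacks $a$.

The *SCOOC-naive* extensions are the maximal sets among the conflict-free sets that are strongly complete outside odd cycles. CF2 is $\mathrm{scc}(\text{naive})$, and SCF2 is $\mathrm{nsa}(\mathrm{scc}(\text{SCOOC-naive}))$.

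## 3 Two Further Principles

A naive extension need not answer all its attackers, but those it does not answer are undecided. We apply the same standard to its subsets and record which undecided arguments they need.

**Definition 5.** A set $D$ *relies on* the arguments in $R_F(D)=D^-\setminus D^+$. Let $E$ be conflict-free, let $u\in U(E)$ and let $k\in\{0,1,2,\dots,\infty\}$. A *$k$-basis for $u$* is a set $D\subseteq E$ with
$$R_F(D)\subseteq U(E)\setminus\{u\}\qquad\text{and}\qquad |R_F(D)|\le k .$$
A cycle is *$k$-resolved for $u$* if some $k$-basis for $u$ attacks it.

**Definition 6.** A conflict-free set $E$ satisfies

- *SCOUC$_k$* if for every $u\in U(E)$, some member of $\{u\}\cup\{u\}^-$ lies on an odd cycle that is not $k$-resolved for $u$,
- *NCR$_k$* if no $u\in U(E)$ is defended by a $k$-basis for $u$.

A semantics satisfies one of these principles if all its extensions do.

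Both principles become stronger as $k$ grows. The $0$-bases are the admissible subsets of $E$. A conflict-free set cannot attack an argument that it defends, so NCR$_0$ says that $E$ contains every argument defended by an admissible subset of $E$.

The higher levels express reasoning that SCF2 already uses between components. Suppose that an accepted member of an unattacked three-cycle attacks a second three-cycle. SCF2 then treats the second cycle as broken, although the attacker relies on an undecided argument.

Level $1$ also captures the objection to CF2 that motivated SCOOC. In the six-cycle $a\to b\to c\to d\to e\to f\to a$, the CF2 extension $\{a,d\}$ violates NCR$_1$, because $\{d\}$ relies only on $c$ and defends $f$. In contrast, the three naive extensions of a three-cycle satisfy SCOUC$_\infty$, and so does every stable extension of any AF.

**Lemma 1.** *SCOUC$_k$ implies both SCOOC and NCR$_k$.*

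*Proof.* The first implication is immediate. For the second, suppose that a $k$-basis $D$ for $u$ defends $u$. Every cycle through a member of $\{u\}\cup\{u\}^-$ contains an attacker of $u$, so it is attacked by $D$. Hence SCOUC$_k$ fails. ∎

**Theorem 1.** *Naive, CF2, SCF2, stage and stage2 semantics violate NCR$_0$.*

*Proof.* Take the AF with attacks $a\to b\to c\to a$, $p\leftrightarrow q$, $p\to c$ and $b\to q$. It is strongly connected. The naive extension $\{b,p\}$ leaves only $a$ undecided, and $a$ lies on an odd cycle. So $\{b,p\}$ is also a CF2 and an SCF2 extension. But its admissible subset $\{p\}$ defends $a$.

For stage and stage2, take the AF of [5, Fig. 6], which is the six-cycle above with the additional attacks $a\to f$, $e\to e$ and $f\to f$. It has the stage and stage2 extension $\{a,d\}$, whose admissible subset $\{a\}$ defends $c$. ∎

## 4 An Impossibility Theorem

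In this section we show that from level $1$ on, the failure is shared by all universally defined naive-based semantics.

**Theorem 2.** *There is an AF $M$ with 36 arguments and without self-attacks that has the following property. For every naive extension $E$ of $M$, there are $d\in E$ and distinct $u,v\in U(E)$ such that $\{d\}$ defends $u$ and $R_M(\{d\})=\{v\}$.*

*Hence for $k\ge 1$, no universally defined naive-based semantics satisfies NCR$_k$ or SCOUC$_k$.*

We explain the idea before giving the construction. The AF contains three three-cycles $X_0,X_1,X_2$. Each $X_i$ comes with a set $Y_i$ of arguments that can be accepted only if $X_i$ contains an undecided argument, and that attack the next cycle $X_{i+1}$. So a cycle can be judged without paradox only if its predecessor is judged paradoxically. Conversely, a paradoxical judgment on $X_i$ resolves $X_{i+1}$, and then NCR$_1$ forbids a paradoxical judgment on $X_{i+1}$. The two kinds of judgment would thus have to alternate around three cycles, which is impossible.

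**Definition 7.** All indices range over $\mathbb Z_3$. The AF $M$ has nine arguments $x_{i,p}$ and 27 arguments $y_{i,p,q}$. Let $X_i$ and $Y_i$ be the sets of $x$-arguments and $y$-arguments with first index $i$. The attacks of $M$ are exactly the following:

- **(A1)** $x_{i,p-1}\to x_{i,p}$ and $x_{i,p-1}\to y_{i,p,q}$;
- **(A2)** $y_{i,p,q}\leftrightarrow x_{i,p+1}$;
- **(A3)** $y_{i,p,q}\leftrightarrow x_{i+1,q}$;
- **(A4)** $y\leftrightarrow y'$ for distinct $y,y'\in Y_i$;
- **(A5)** $y_{i,p,q}\leftrightarrow y_{i+1,p',q'}$ whenever $q\neq p'+1$.

One can read $y_{i,p,q}$ as saying: "$x_{i,p}$ is accepted while $x_{i,p-1}$ is undecided, and therefore $x_{i+1,q}$ must be rejected."

**Lemma 2.** *Let $E$ be a naive extension of $M$. For each $i$, $E$ contains exactly one member $x_{i,p_i}$ of $X_i$. Moreover, $E\cap Y_i\subseteq\{s_i,d_i\}$, where*
$$s_i=y_{i,\;p_i,\;p_{i+1}-1}\qquad\text{and}\qquad d_i=y_{i,\;p_i,\;p_{i+1}+1}.$$

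*Proof.* By (A1)–(A3), the arguments in conflict with $x_{i,p}$ are exactly

1. the other two members of $X_i$,
2. the members of $Y_i$ whose second index differs from $p$,
3. the members of $Y_{i-1}$ whose third index equals $p$.

So $E$ contains at most one member of $X_i$. By (A4), it contains at most one member of each of $Y_i$ and $Y_{i-1}$.

Suppose that $E\cap X_i=\emptyset$. If $E$ contains some $y_{i,p,q}$, then by (A5) any member of $E\cap Y_{i-1}$ has third index $p+1$, so $x_{i,p}$ can be added to $E$. If $E\cap Y_i=\emptyset$, then at most one member of $X_i$ is in conflict with $E$, so another one can be added. Both cases contradict the maximality of $E$.

Finally, let $y_{i,p,q}\in E$. Since $x_{i,p_i}\in E$, we have $p=p_i$. Since $x_{i+1,p_{i+1}}\in E$, we have $q\ne p_{i+1}$. So $y_{i,p,q}\in\{s_i,d_i\}$. ∎

*Proof of Theorem 2.* Let $E$ be a naive extension of $M$. We use the notation of Lemma 2 and put $u_i=x_{i,p_i-1}$. As $p_i-2=p_i+1$, the attackers of $u_i$ are
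$$x_{i,\,p_i+1},\qquad y_{i,\,p_i+1,\,q}\ \ (q\in\mathbb Z_3),\qquad y_{i-1,\,p,\,p_i-1}\ \ (p\in\mathbb Z_3).\tag{1}$$
By Lemma 2, the only one of them that can belong to $E$ is $s_{i-1}$. So $u_i$ is undecided iff $s_{i-1}\notin E$.

By (A5), $s_i$ and $s_{i+1}$ attack each other for every $i$. So $E$ contains at most one of $s_0,s_1,s_2$, and we can fix $i$ with $s_{i-1},s_i\notin E$. Then $v:=u_i$ and $u:=u_{i+1}$ are distinct undecided arguments. We show that $d:=d_i$ has the three required properties.

*First, $d\in E$.* The argument $d$ is in conflict with none of the three arguments $x_{j,p_j}$. For the other members of $E$ we observe the following:

- We have $E\cap Y_i\subseteq\{d\}$, because $s_i\notin E$.
- We have $E\cap Y_{i-1}\subseteq\{d_{i-1}\}$. The third index of $d_{i-1}$ is $p_i+1$ and the second index of $d$ is $p_i$, so (A5) creates no conflict between them.
- Any member of $E\cap Y_{i+1}$ has second index $p_{i+1}$. The third index of $d$ is $p_{i+1}+1$, so again (A5) creates no conflict.

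Thus $E\cup\{d\}$ is conflict-free, and $d\in E$ by maximality.

*Second, $R_M(\{d\})=\{v\}$.* All attacks on $d$ are mutual, except for the attack by $x_{i,p_i-1}=v$ from (A1), which is not returned.

*Third, $\{d\}$ defends $u$.* Write $r=p_{i+1}$, so that $d=y_{i,p_i,r+1}$. By (1), $u$ has three kinds of attackers:

- $x_{i+1,r+1}$ is attacked by $d$ by (A3).
- Each $y_{i+1,r+1,q}$ is attacked by $d$ by (A5), since $r+1\neq(r+1)+1$.
- Each $y_{i,p,r-1}$ differs from $d$, and so is attacked by $d$ by (A4).

So $\{d\}$ is a $1$-basis for $u$ that defends $u$. The last statement of the theorem follows with Lemma 1. ∎

Two consequences concern the other principles of SCF2. The first shows that under Directionality one cannot simply give up extensions on exceptional AFs. The second rules out a counterpart of INRA for undecided arguments.

**Corollary 1.** *Let $\sigma$ be a naive-based semantics.*

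*(a) If $\sigma$ satisfies Directionality and NCR$_1$, then $\sigma(F)=\emptyset$ for every AF $F$.*

*(b) If $\sigma$ is universally defined and satisfies NCR$_0$, then there are an AF $F$, an extension $E\in\sigma(F)$ and an argument $v\in U(E)$ with $E\notin\sigma(F_{-v})$.*

*Proof.* (a) By Theorem 2, $\sigma(M)=\emptyset$. Directionality with $W=\emptyset$ shows first that the empty AF has no extension, and then that no AF has one.

(b) Take $E\in\sigma(M)$ and $d,u,v$ as in Theorem 2. In $M_{-v}$, the set $\{d\}$ is admissible and defends $u\notin E$. So $E\notin\sigma(M_{-v})$. ∎

The next theorem shows that all finite levels differ, and that from level $2$ on the impossibility does not need mutual attacks.

**Theorem 3.** *For every finite $k\ge2$, there is an AF without self-attacks and without mutual attacks in which some naive extension satisfies SCOUC$_{k-1}$, but none satisfies NCR$_k$.*

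*Proof.* Replace each argument $a$ of $M$ by copies $a^1,\dots,a^k$. For each one-way attack $a\to b$, let every copy of $a$ attack every copy of $b$. For each mutual attack, name its ends $a$ and $b$ in an arbitrary order, and put $a^j\to b^j$ for all $j$ and $b^l\to a^j$ for all $l\neq j$. The resulting AF $M^k$ has no self-attacks and no mutual attacks.

Let $S^*$ be the set of all copies of members of $S$. Two copies are in conflict iff their originals are. So the naive extensions of $M^k$ are the sets $E^*$ with $E$ naive in $M$. Moreover, $(S^*)^+=(S^+)^*$ and $(S^*)^-=(S^-)^*$ for every $S$. With $d,u,v$ as in Theorem 2, the set $\{d\}^*$ therefore relies exactly on the $k$ undecided copies of $v$, and it defends the undecided argument $u^1$. So $E^*$ violates NCR$_k$.

Now let $E=\{x_{i,0},\,y_{i,0,1}\mid i\in\mathbb Z_3\}$. This is a naive extension of $M$ with $U(E)=\{x_{0,2},x_{1,2},x_{2,2}\}$. By (A1), every nonempty subset of $E^*$ relies on all $k$ copies of some $x_{i,2}$. So every $(k-1)$-basis is empty. As each undecided argument lies on a three-cycle, $E^*$ satisfies SCOUC$_{k-1}$. ∎

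One might still wish to respect the principles on every AF that allows it. Recognizing these AFs is as hard as recognizing AFs with a stable extension.

**Theorem 4.** *Fix $k\in\{1,2,\dots,\infty\}$. It is NP-complete to decide whether an AF has a naive extension that satisfies NCR$_k$. The same holds for SCOUC$_k$.*

*Proof.* For membership in NP, guess $E$ and, in the case of SCOUC$_k$, an odd cycle for each $u\in U(E)$. For $V\subseteq U(E)\setminus\{u\}$, the sets $D\subseteq E$ with $R_F(D)\subseteq V$ are closed under union. The largest one is found by starting from $E$ and repeatedly deleting any member with an attacker that is neither in $V$ nor attacked by the current set. It suffices to test these largest sets for all $V$ with $|V|\leq k$ if $k$ is finite, and for $V=U(E)\setminus\{u\}$ if $k=\infty$. This takes polynomial time.

For hardness, let $\varphi$ be a formula in conjunctive normal form. Take the two literals of each variable as arguments that attack each other. For each clause $C$, add a copy $M_C$ of $M$, with mutual attacks between every literal of $C$ and every argument of $M_C$.

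If $\varphi$ is satisfiable, the true literals of a satisfying assignment form a stable extension, which satisfies both principles.

If $\varphi$ is unsatisfiable, let $E$ be any naive extension. Its literals are consistent, so it contains no literal of some clause $C$. The part of $E$ in $M_C$ is then a naive extension of $M_C$. Take $d,u,v$ in $M_C$ as in Theorem 2. In the whole AF, $u$ and $v$ are still undecided. The only additional attackers of $d$ and $u$ are the literals of $C$, and $d$ attacks all of them. So $E$ violates NCR$_1$, and hence both principles. ∎

## 5 Two Semantics for Level 0

In this section we show that the bound $k\geq1$ in Theorem 2 cannot be lowered. In fact we can count more than admissible sets as resolving a cycle, provided that reliance on undecided arguments respects a linear order.

**Definition 8.** A conflict-free set $E$ is *orderly* if there is a linear order $<$ on $U(E)$ with the following property. Every $u\in U(E)$ lies on an odd cycle that is attacked by no $D\subseteq E$ with
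$$R_F(D)\subseteq\{v\in U(E)\mid v<u\}.$$
Let $\tau(F)$ be the set of orderly naive extensions of $F$. *OCF2 semantics* is $\mathrm{nsa}(\mathrm{scc}(\tau))$.

Every orderly set satisfies SCOUC$_0$, since an admissible set relies on nothing.

**Theorem 5.** *OCF2 is universally defined and satisfies Directionality. Each of its extensions is an orderly naive extension and an SCF2 extension. In particular, OCF2 satisfies SCOUC$_0$, SCOOC and NCR$_0$.*

The proof needs three lemmas.

**Lemma 3.** *Let $A,D\subseteq\mathit{Ar}$, and suppose that $D\setminus A$ attacks no member of $A$. Then every member of $A$ attacked by $D$ is attacked by $D\cap A$, and $R_{F|_A}(D\cap A)\subseteq R_F(D)\cap A$.*

*Proof.* The first claim is immediate. So if $a\in A$ attacks $D\cap A$ and is not attacked by $D\cap A$, then $a$ attacks $D$ and is not attacked by $D$. ∎

**Lemma 4.** *Every AF $F$ without self-attacks has an orderly naive extension.*

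*Proof.* We build the extension in stages, starting with $A_1=\mathit{Ar}$. Suppose that $A_t\neq\emptyset$. Put $F_t=F|_{A_t}$, and let $O_t$ be the set of arguments that lie on an odd cycle of $F_t$. Call a set $S\subseteq A_t$ a *candidate* if it is nonempty and conflict-free and $R_{F_t}(S)\subseteq O_t$.

A candidate exists. If $O_t=A_t$, any singleton is one. Otherwise $F|_{A_t\setminus O_t}$ is nonempty and has no odd cycle. By Richardson's theorem it has a stable extension, and this is a candidate.

Choose a candidate $S_t$ for which $R_t:=R_{F_t}(S_t)$ is minimal under inclusion. Obtain $A_{t+1}$ from $A_t$ by removing $S_t$ and all arguments in conflict with a member of $S_t$. When no argument is left, put $E=\bigcup_t S_t$.

By construction, $E$ is conflict-free and every argument outside $E$ is in conflict with a member of $E$. So $E$ is naive. An undecided argument that is removed at stage $t$ belongs to $R_t$. Order $U(E)$ by the stage of removal, breaking ties arbitrarily.

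Let $u\in U(E)\cap R_t$. Since $R_t\subseteq O_t$, there is an odd cycle $Z$ of $F_t$ through $u$. Suppose that $Z$ is attacked by a set $D\subseteq E$ with $R_F(D)\subseteq\{v\in U(E)\mid v<u\}$. The set $E\setminus A_t=S_1\cup\dots\cup S_{t-1}$ attacks no member of $A_t$, so Lemma 3 applies. It shows that $D\cap A_t$ is nonempty and that
$$R_{F_t}(D\cap A_t)\ \subseteq\ \{v\in U(E)\cap A_t\mid v<u\}\ \subseteq\ R_t\setminus\{u\}.$$
So $D\cap A_t$ is a candidate that contradicts the minimality of $R_t$. Hence $E$ is orderly. ∎

**Lemma 5.** *Every OCF2 extension is an orderly naive extension.*

*Proof.* We first show by induction on the number of arguments that $\mathrm{scc}(\tau)(F)\subseteq\tau(F)$. This is trivial if $F$ has at most one SCC. Otherwise, let $E\in\mathrm{scc}(\tau)(F)$, and put $A_C=C\setminus D_F(E)$ for each SCC $C$. By the induction hypothesis, $E\cap C\in\tau(F|_{A_C})$.

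No member of $A_C$ is attacked by $E\setminus C$. So $E$ is conflict-free, and $U(E)$ is the disjoint union of the undecided sets of the extensions $E\cap C$ in the AFs $F|_{A_C}$. None of these arguments can be added to $E$, so $E$ is naive.

Take a linear order on $U(E)$ that extends the orders given for the components. For $u\in U(E)\cap C$, keep the cycle $Z$ given in $F|_{A_C}$. Suppose that a set $D\subseteq E$ relying only on undecided arguments before $u$ attacks $Z$. By Lemma 3, the same is true of $D\cap A_C$ in $F|_{A_C}$, contrary to the choice of $Z$. So $E$ is orderly.

It remains to restore the self-attacking arguments deleted by $\mathrm{nsa}$. The set $E$ stays naive. Insert the undecided self-attacking arguments anywhere in the order. Each of them forms an odd cycle that $E$ does not attack. All other undecided arguments keep their cycles, by Lemma 3 applied to the set of arguments that do not attack themselves. ∎

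*Proof of Theorem 5.* First let $F$ have no self-attacks. List its SCCs so that no component attacks an earlier one. The condition that Definition 3 places on $E\cap C$ depends only on the part of $E$ in earlier components. By Lemma 4 and induction on the number of arguments, it can always be met. So an extension exists, and any valid choice on an initial segment of the list can be continued to an extension.

A set $W$ with $W^-\subseteq W$ is a union of SCCs that can be listed first, and the conditions for these SCCs are the same in $F$ and in $F|_W$. This gives Directionality. Both properties carry over to AFs with self-attacks, since deleting the self-attacking arguments commutes with restricting to $W$ and preserves $W^-\subseteq W$.

An orderly naive extension is a maximal conflict-free set that is strongly complete outside odd cycles, so it is SCOOC-naive. The operators $\mathrm{scc}$ and $\mathrm{nsa}$ preserve inclusion between semantics. Hence every OCF2 extension is an SCF2 extension. The remaining claims follow from Lemmas 5 and 1. ∎

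**Theorem 6.** *OCF2 violates INRA.*

*Proof.* Consider the strongly connected AF $F$ with attacks $a\to b\to c$, $c\leftrightarrow a$, $c\to m\to v\to c$ and $m\leftrightarrow p$. The only naive extension containing $c$ is $\{c,p\}$. It is not orderly, because the admissible set $\{p\}$ defends $v$. Every other naive extension contains $a$ or $b$. So every OCF2 extension attacks $c$.

The naive extension $\{b,m\}$ has no nonempty admissible subset, and its only undecided argument $a$ lies on a three-cycle. So it is an OCF2 extension of $F$. It is not one of $F_{-c}$, in which $a$ is unattacked. ∎

INRA by itself is nevertheless no obstacle to NCR$_0$.

**Theorem 7.** *There is a universally defined naive-based semantics that satisfies INRA and NCR$_0$.*

*Proof.* Let $\rho(G)$ be the set of naive extensions of $G$ that satisfy NCR$_0$. Call an argument *idle* in $G$ if it belongs to no member of $\rho(G)$. Say that $G$ *reduces to* $K$ if $K$ has no idle argument and arises from $G$ by repeatedly deleting an argument that is idle in the current AF. Write $G\sqsubseteq G'$ if $G$ is a restriction of $G'$. We establish three claims.

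*(i) Every admissible set of $G$ is contained in a member of $\rho(G)$.* Extend it to a maximal admissible set $P$, and extend $P$ to a naive extension $E$. If $D\subseteq E$ is admissible, then so is $D\cup P$, and hence $D\subseteq P$. By the fundamental lemma, $P$ contains every argument that it defends. So $E\in\rho(G)$.

In particular, $\rho(G)\neq\emptyset$. Furthermore, an admissible set stays admissible when other arguments are deleted. So if $G$ reduces to $K$, all admissible sets of $G$ lie in $K$.

*(ii) If $G'$ reduces to $K$ and $K\sqsubseteq G\sqsubseteq G'$, then every $E\in\rho(G)$ is contained in a member of $\rho(G')$.* Extend $E$ to a naive extension $E'$ of $G'$. The part of $E'$ in $G$ is $E$. Suppose that $D\subseteq E'$ is admissible and defends $u$ in $G'$. Then $D\cup\{u\}$ is admissible in $G'$, so it lies in $K$ and hence in $G$. Thus $D$ is an admissible subset of $E$ that defends $u$ in $G$, and $u\in E$.

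*(iii) If $F$ reduces to $K$ and $K\sqsubseteq G\sqsubseteq F$, then $G$ reduces to $K$ and to no other AF.* We use induction on the size of $G$. The case $G=K$ is clear. Otherwise, let $a$ be the first argument of $G$ that is deleted on the way from $F$ to $K$, and let $G'$ be the AF just before this deletion. By (ii), $a$ is idle in $G$. By the induction hypothesis $G_{-a}$ reduces to $K$, and hence so does $G$. Now (ii), applied to $K\sqsubseteq K\sqsubseteq G$, shows that no argument of $K$ is idle in $G$. So every possible first deletion from $G$ leads to a smaller AF between $K$ and $F$, and uniqueness follows from the induction hypothesis.

Define $\sigma(F)=\rho(K)$, where $K$ is the unique AF to which $F$ reduces. By (i), $\sigma$ is universally defined.

Consider a step from $G$ to $G_{-a}$ in the reduction. By (ii), each $E\in\rho(G_{-a})$ is contained in some $E'\in\rho(G)$. As $a$ is idle and $E$ is naive in $G_{-a}$, we have $E'=E$. Hence $\sigma(F)\subseteq\rho(F)$, so $\sigma$ is naive-based and satisfies NCR$_0$.

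Finally, suppose that every member of $\sigma(F)$ attacks $a$. Then $a$ belongs to none of them, so it is not in $K$. By (iii), $F_{-a}$ reduces to $K$, and $\sigma(F_{-a})=\sigma(F)$. ∎

## 6 Related Work

The closest work is that of Cramer and van der Torre [5,6], whose informal distinction between resolved and unresolved odd cycles we have formalized. Dvořák and Gaggl [10] responded to the behavior of CF2 on the six-cycle with stage2 semantics. These papers repair particular semantics, whereas Theorem 2 limits every repair that is naive-based and universally defined.

Baroni and Giacomin [1] study Reinstatement together with two weakenings, Weak Reinstatement and CF-Reinstatement. NCR$_\infty$ is implied by the former and implies both of the latter. Its level $0$ forces an extension to include the grounded extension, and the choice $D=E$ gives CF-Reinstatement. The three-cycle already separates naive-based semantics from full Reinstatement, but it does so through a circular defense. Theorem 2 shows that excluding circular defenses does not remove the conflict. The deletion property in Corollary 1(b) is in the spirit of the persistence properties of Rienstra et al. [14].

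Discounting undecided or self-defeating attackers is the idea behind undecidedness blocking [7] and weak admissibility [3]. The loop semantics of Dvořák et al. [11] permits an undecided argument only on a loop of undecided arguments. These semantics are not naive-based, so Theorem 2 does not apply to them.

In graph theory, Richardson's theorem has been refined by Galeana-Sánchez and Neumann-Lara [12], and Zhang and Liu [16] give recent path-based conditions for the existence of stable extensions. On the negative side, Ruet [15] constructs and-nets that have neither a fixed point nor a local negative cycle. Those results ask whether undecided arguments can be avoided altogether, while we allow them and ask that each be justified.

Two of our techniques have antecedents in this and neighboring literature. The stages in Lemma 4 follow the usual construction of kernels from semikernels [12]. The reduction in Theorem 7 resembles the use of minimal covering sets in social choice [9].

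## 7 Conclusion and Future Work

We have asked whether the exemption that SCOOC grants to odd cycles can be limited to cycles that the extension leaves unresolved. For universally defined naive-based semantics, the answer is as follows:

1. It can be limited in this way if only admissible subsets of the extension count as resolving a cycle. More generally, it can if reliance on undecided arguments has to follow a linear order chosen for the extension.
2. It cannot once a resolving set may rely on any one other undecided argument.

The obstruction is a version of what philosophers call the revenge of the liar [4]. Once a semantics has a way of judging paradoxical cycles, an AF can refer to these judgments and build a new odd cycle out of them.

Three questions remain open. Does some universally defined naive-based semantics satisfy NCR$_0$ together with Directionality, INRA and SCOOC? Does every AF have a conflict-free set, not necessarily naive, that satisfies SCOUC$_\infty$? And does every AF have a naive extension such that each undecided argument lies on a cycle of some length $2m+1$ containing $m$ accepted arguments? The AF $M$ does not refute the last property, since all its undecided arguments lie on such three-cycles.
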